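# Hierarchical AoII over Networks of Independent Unreliable Links: A Min-Cut Theorem and a Computational Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchical Age of Incorrect Information (AoII) of Xu et al. on an arbitrary directed network. The links are independent finite-state Stochastic Hybrid Systems (SHSs) that sample their inputs regardless of content. The content changes at Poisson times and never returns. Each update carries its own AoII, which grows linearly or exponentially according to the number of versions it has missed.

We prove that the average AoII is finite if and only if the largest growth constant is below the minimum cut, where the capacity of a link is its own stability threshold. We then determine when the average can be computed. Exact evaluation is #P-hard, and approximation is governed by one property of a single link. If every link age has a nondecreasing hazard rate, as for M/M/1/1 queues over noisy channels, there is a randomized approximation scheme. Its running time is polynomial in the input length, the inverse accuracy, and a bound on the parameters and the inverse stability margin. Any one link type without this property, combined with error-free M/M/1/1 queues, makes it NP-hard to approximate the average even within a stretched-exponential factor. An M/M/1/1 queue that collides with a sufficiently slow contender is such a type. The same dichotomy holds for the violation probability of the Age of Information.

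## I. Introduction

The Age of Information (AoI) $\Delta(t)$ of a monitor is the time since the freshest update it holds was generated. In systems driven by exponential clocks, its average is usually found by the SHS method [1], [2], which attaches linear equations to each discrete state.

AoI takes no account of content. The Age of Synchronization [3] and the AoII [4] grow only while the monitor is wrong. Xu, Li, Zhang, Song and Xu [5] made this growth *hierarchical*: it is zero when the contents match, linear after a first mismatch, and exponential once the mismatch is severe. They obtained closed-form averages for one M/M/1/1 queue, first over a noisy channel and then over a channel shared with a contender. An exponential level can make the average infinite, so a stability condition becomes part of the answer. Their paper ends by noting that closed forms and stability conditions become unmanageable in larger systems, and it proposes looking for bounds.

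This leaves open which of these difficulties belong to the method and which belong to the problem. We answer that question for networks of any topology assembled from independent links, including the two links of [5]. The joint SHS of such a network has exponentially many states.

The closest network results are the following. Ages add along a line of independent renewal samplers [2]. With Poisson links, the average age obeys a recursion over sets of nodes [6], and the age is a first-passage time [7]. Scaling laws for rings with renewal links appear in [8]. For exponentially growing costs, [9] gives an exact stability condition for single-hop scheduling over Markov channels. We depart from these works in two respects.

1) The topology and the finite-state link model are both arbitrary.

2) We classify all link types by whether the network average can be approximated efficiently. To our knowledge, no such classification was known for an age metric.

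Under the model of Section II, the contributions are as follows.

- **Stability (Theorem 1).** The average hierarchical AoII is finite exactly when the top growth constant is below a minimum cut. A version of the condition also covers top-level growth that depends additively on the link states, as it does on the single link of [5].

- **Exact averages (Theorem 2).** Computing the average exactly is #P-hard, even for linear AoII and identical error-free links.

- **Noisy links (Theorem 3).** If all link ages have nondecreasing hazard rates, the average has a fully polynomial randomized approximation scheme. This covers every network of noisy M/M/1/1 links. The instance size includes, in unary, a bound on the parameters and on the inverse stability margin.

- **Collision links (Theorem 4).** Every other link type, used together with error-free links, makes approximation NP-hard. Collision links with a slow contender are of this kind, so efficiently computable bounds for them cannot be close on all networks unless NP = RP.

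Several ingredients come from other fields. Lemma 1 extends the representations of [2], [7]. The duality between flows and the lengthening of shortest paths is classical [10]. So is the link between increasing hazard rates and concave maps [11]. Hardness is known for project networks with two-valued durations [12] and for choosing arcs to delete [13]. Theorem 4 has to work with an arbitrary fixed smooth law, and it uses a different reduction.

## II. System Model

### A. Model Assumptions

*1) Transmission over independent links.* The network is a finite directed multigraph with $n$ links, a source $s$, and a monitor $d\ne s$ reachable from $s$. Each link repeatedly samples the update held by its tail and tries to deliver it to its head.

A link $e$ is a finite AoI SHS in the sense of [1]. It has an irreducible finite Markov chain $q_e(t)$, with self-transitions allowed, and finitely many ages that grow at unit rate. A transition sets each age either to zero or to the current value of one of the ages. One age, $A_e(t)$, is the *link age*: the newest sample delivered by time $t$ was taken at time
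$$\tau_e(t)=t-A_e(t).$$
We assume that $A_e$ is finite, that $\tau_e$ is nondecreasing, and that the links are stationary and mutually independent. In particular, sampling times do not depend on what the tail holds.

*2) Relaying.* The source always holds a fresh update, and every other node keeps the freshest update it has received. The AoI at the monitor is therefore
$$\Delta(t)=t-\max_{(e_1,\dots,e_j)}\tau_{e_1}\circ\cdots\circ\tau_{e_j}(t),\tag{1}$$
where the maximum is over simple paths from $s$ to $d$. Cycles cannot help, because each $\tau_e$ is nondecreasing and $\tau_e(t)\le t$. We write $\Delta=\Delta(0)$.

*3) Content changes.* The content changes at the points of a Poisson process of rate $\nu>0$, independent of the links. It never returns to an earlier value.

**Definition 1 (Hierarchical AoII).** Fix $L\ge1$, growth constants $0\le k_1\le\dots\le k_L$, and slopes $m_\ell\ge0$ with $m_1>0$. The *lag* $\ell$ of an update is the number of content changes since its generation, capped at $L$. Its AoII starts at zero and obeys
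$$\dot x=\begin{cases}0,&\ell=0,\\ k_\ell x+m_\ell,&1\le\ell\le L.\end{cases}\tag{2}$$
The AoII $x(t)$ of the monitor is that of the update it holds.

We write $\bar x=\mathrm E[x(0)]$, $k=k_L$ and $m=\max_\ell m_\ell$. If $\varphi(t)$ is the mean AoII of an update of age $t$, then $\bar x=\mathrm E[\varphi(\Delta)]$. Two schemes recur below.

- The *linear scheme* has $L=1$ and $\dot x=1$ at lag one.
- The *linear–exponential scheme* has $L=2$, with $\dot x=1$ at lag one and $\dot x=kx$ at lag two.

**Remark 1.** Levels indexed by successive content changes are among the finer hierarchies proposed in [5]. In that paper, changes coincide with samples and every delivered update is current. In a network a delivered update may already be outdated, and we let it bring its own AoII, as in [3]. We do not treat the convention in which only a current update lowers the AoII.

### B. Basic Settings of the Link SHSs

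Let $S_e(t)=\Pr[A_e(0)>t]$ and $H_e=-\ln S_e$. Call an age of link $e$ *old* at time $t\ge0$ if it descends from a value present at time $0$. The state $q_e(t)$ and the set of old ages form a finite Markov chain. Since $\tau_e$ is nondecreasing, $A_e$ never becomes old again once it has stopped being old. By stationarity, $S_e(t)$ is the probability that $A_e$ is still old at time $t$. Hence the link age is of phase type:
$$S_e(t)=\boldsymbol\alpha_e\exp(\mathbf Q_et)\mathbf 1.\tag{3}$$
Here $\boldsymbol\alpha_e$ is a probability vector and $\mathbf Q_e$ is a subgenerator on $r_e$ phases. We discard unreachable phases.

**Definition 2.** The *capacity* of link $e$ is $\kappa_e=\lim_{t\to\infty}H_e(t)/t>0$. The *minimum cut* $c$ is the least total capacity of a set of links that meets every path from $s$ to $d$. A link has an *increasing hazard rate* (IHR) if $H_e'$ is nondecreasing.

The number $-\kappa_e$ is the dominant eigenvalue of $\mathbf Q_e$. If the entries of $\mathbf Q_e$ are at most $B$ in absolute value, then $0\le H_e'\le B$, because $H_e'$ is an average of absorption rates.

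### C. Computational Complexity: Fundamentals

An *instance* $I$ lists the graph, rational pairs $(\boldsymbol\alpha_e,\mathbf Q_e)$, rational parameters $\nu,k_\ell,m_\ell$, and an integer $B$. We require that

- all these numbers are at most $B$ in absolute value;
- $\nu$, $m_1$ and $c-k$ are at least $1/B$.

For the violation probability $\Pr[\Delta>t]$, the hierarchy is replaced by a rational $t\in(0,B]$. The size $|I|$ is the bit length plus $B$. The same size is used for the algorithm and for the hardness results.

A *fully polynomial randomized approximation scheme* (FPRAS) returns the answer within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $|I|$ and $1/\varepsilon$.

## III. Stability Analysis over General Networks

### A. Decomposition into Single Links

For nonnegative link lengths $w=(w_e)$, let $T(w)$ be the length of a shortest path from $s$ to $d$. In (1), different paths consult the same link at different random times. Nevertheless, one independent sample per link suffices.

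**Lemma 1.** *The AoI $\Delta$ has the law of $T(W)$, where the $W_e$ are independent and $\Pr[W_e>t]=S_e(t)$.*

**Lemma 2.** *Let $B$ bound the absolute entries of all $\mathbf Q_e$. There is a constant $C>0$, depending on the network, such that for all $t\ge0$,*
$$Ce^{-ct}\le\Pr[\Delta>t]\le e^{-ct}\prod_e(1+r_eBt)^{r_e+1}.\tag{4}$$

Both lemmas are proved in Appendix A.

### B. The Min-Cut Theorem

In [5], the growth constant also depends on the state of the channel. To cover this, we allow the top constant $k$ in (2) to be replaced by
$$k+b(t),\qquad b(t)=\sum_e b_e(q_e(t)),\quad b_e\ge0.\tag{5}$$
Let $\gamma_e$ be the dominant eigenvalue of the generator of $q_e$ plus $\operatorname{diag}(b_e)$, and let $\psi_e>0$ be its right eigenvector. The *tilted link* is obtained by multiplying the rate of every transition $q\to q'$ by $\psi_e(q')/\psi_e(q)$. Let $\tilde c$ be the minimum cut of the network of tilted links. The extension (5) is used only in this subsection.

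**Theorem 1.** *(i) Under Definition 1, $\bar x<\infty$ if and only if $k<c$. If $0<k<c$, there is an $s$–$d$ flow $f$ of value $k$ with all $f_e<\kappa_e$, and every such flow gives*
$$\bar x\le\frac mk\Big(\prod_e\mathrm E\big[e^{f_eA_e(0)}\big]-1\Big)<\infty.\tag{6}$$

*(ii) Under (5) with $k>0$, $\bar x<\infty$ if and only if $k+\sum_e\gamma_e<\tilde c$.*

The proof is in Appendix B. Stability is thus decided by single-link eigenvalue problems followed by one minimum-cut problem.

**Remark 2.** Take one noisy link with the matrix $\mathbf Q$ of (7) below. Let the top growth constant be $k'>0$ when the server is idle and $k''\ge k'$ when it is busy. By (12), the average is finite exactly when all eigenvalues of $\mathbf Q+\operatorname{diag}(k',k'')$ have negative real part. The extra phase in which an old sample is still in service has exit rate $\lambda+\mu$ and adds no constraint. The condition reads
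$$k'<\lambda,\qquad k''<\mu,\qquad(\lambda-k')(\mu-k'')>p_e\lambda\mu,$$
in agreement with [5, Theorem 2].

## IV. Analysis over Noisy Links

### A. The Link Age

A *noisy link* samples at Poisson rate $\lambda$ into a preemptive M/M/1/1 server of rate $\mu$. A completed transmission is lost with error probability $p_e<1$. The link is *error-free* if $p_e=0$.

In (3) we need only record whether a sample taken after time $0$ is in service. This gives
$$\boldsymbol\alpha=(1,0),\qquad\mathbf Q=\begin{bmatrix}-\lambda&\lambda\\ p_e\mu&-\mu\end{bmatrix}.\tag{7}$$
The two phases correspond to the states $0_e$ and $1_u$ of [5]. The Laplace transform of the link age is
$$\frac{(1-p_e)\lambda\mu}{(\lambda+z)(\mu+z)-p_e\lambda\mu}.$$
So the age is the sum of two independent exponential variables with rates
$$\kappa^{\pm}=\tfrac12\Big(\lambda+\mu\pm\sqrt{(\lambda-\mu)^2+4p_e\lambda\mu}\Big).\tag{8}$$
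Such a sum has a log-concave density, and therefore a log-concave survival function.

**Corollary 1.** *Every noisy link is IHR and has capacity $\kappa^-$. A network of noisy links has $\bar x<\infty$ if and only if the values $\kappa^-$ sum to more than $k$ across every cut.*

### B. Exact and Approximate Averages

The stability condition is explicit, but the exact average is hard to compute by any method.

**Theorem 2.** *Computing $\bar x$ exactly is #P-hard under Turing reductions. This holds for the linear scheme on acyclic networks in which every link is error-free with $\lambda=1$ and $\mu=2$.*

The proof is in Appendix C.

Direct simulation does not resolve the difficulty either. For $k>0$, Appendix B shows that $\varphi(t)$ is of order $e^{kt}$ for large $t$. By (4), $\varphi(\Delta)$ then has infinite variance whenever $k\ge c/2$. For IHR links, however, the event $\{\Delta\ge t\}$ is a convex set in suitable coordinates.

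**Theorem 3.** *On instances whose links are all IHR, both $\bar x$ and $\Pr[\Delta>t]$ have an FPRAS. In particular, this holds for noisy links, for every topology and every hierarchy of Definition 1.*

The proof is in Appendix D.

## V. Analysis over Collision Links

### A. A Dichotomy for All Link Types

Fix a link $\mathcal F$ with rational rates. Let $\mathcal N(\mathcal F)$ be the class of networks in which every link is either a copy of $\mathcal F$ or an error-free M/M/1/1 link with arbitrary rational rates.

**Theorem 4.** *Suppose that $\mathcal F$ is not IHR. Then it is NP-hard to approximate $\bar x$ on $\mathcal N(\mathcal F)$ within a factor $\exp(|I|^{1/4})$. This holds for acyclic networks with $c\ge2k$ under the linear–exponential scheme, with $k$ and $\nu$ part of the input. It is also NP-hard to approximate $\Pr[\Delta>t]$ on $\mathcal N(\mathcal F)$ within the same factor.*

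The proof is in Appendix E. Together with Theorem 3, it classifies every link type.

**Corollary 2.** *Unless NP = RP, the average $\bar x$ has an FPRAS on $\mathcal N(\mathcal F)$ if and only if $\mathcal F$ is IHR. The same is true of $\Pr[\Delta>t]$.*

**Remark 3.** The hardness of $\bar x$ comes from the exponential level. If $k=0$, then $\varphi(\Delta)\le B\Delta$ has a polynomially bounded second moment by (4), while $\bar x$ is at least inverse polynomial by (16). Averaging samples of $\varphi(T(W))$ then suffices for all link types.

### B. The Collision Link

A *collision link* is a preemptive M/M/1/1 server with rates $\lambda,\mu$ that has its own independent contender. The contender becomes active at rate $\lambda_c$ and falls silent at rate $\mu_c$. A completed transmission is decoded if and only if the contender is silent at that instant. This is collision case 1) of [5].

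Put $\sigma=\lambda+\mu$ and $\sigma_c=\lambda_c+\mu_c$. On the phases $0_e,1_e,1_u,2_u$ of [5], we have $\boldsymbol\alpha=(\mu_c,\lambda_c,0,0)/\sigma_c$ and
$$\mathbf Q=\begin{bmatrix}-\lambda-\lambda_c&\lambda_c&\lambda&0\\ \mu_c&-\lambda-\mu_c&0&\lambda\\ 0&0&-\mu-\lambda_c&\lambda_c\\ 0&\mu&\mu_c&-\mu-\mu_c\end{bmatrix}.\tag{9}$$

**Corollary 3.** *A collision link with positive rational rates is not IHR if*
$$\frac{(\lambda_c+\mu_c)^2}{\mu_c}\le\frac{\lambda\mu}{\lambda+\mu}.\tag{10}$$
*Theorem 4 therefore applies to it.*

The proof is in Appendix F. For every fixed ratio $\lambda_c/\mu_c$, condition (10) holds once the contender is slow enough.

## VI. Numerical Results

We compare three links with $\lambda=\mu=8$, using (8), (9) and (21). The last two each lose half of their completed transmissions.

| Link | Mean link age | Capacity $\kappa$ | IHR |
|---|---|---|---|
| Error-free | $1/4$ | $8$ | yes |
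| Noisy, $p_e=1/2$ | $1/2$ | $8-4\sqrt2\approx2.34$ | yes |
| Collision, $\lambda_c=\mu_c=1$ | $17/18$ | $\approx0.82$ | no |

The last capacity is the root in $(0,2)$ of
$$\frac{32}{\kappa(16-\kappa)}-\frac{32}{(2-\kappa)(18-\kappa)}=1.$$

A network of $j$ disjoint routes made of one link type has $c=j\kappa$, whatever the route lengths. For $k=5$, stability therefore needs one error-free route, three noisy routes, or seven collision routes. The loss fraction determines neither the capacity of a link nor its side of the dichotomy.

## VII. Discussions and Conclusions

For networks of independent links, the three difficulties raised in [5] have different answers. The stability condition reduces to a minimum cut. Exact averages are #P-hard. Close approximations can be computed efficiently for IHR links and, unless NP = RP, for no other link type in the sense of Corollary 2.

Independence cannot simply be dropped from the first statement.

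**Proposition 1.** *If links may share contenders, deciding whether $\bar x<\infty$ is coNP-hard, even for parallel links from $s$ to $d$.*

The proof is in Appendix F.

Some limits remain. The algorithm of Theorem 3 is polynomial in $B$, not in $\log B$, and we have not optimized its exponent. It does not cover the link-dependent growth (5). A link may contain many private contenders, but its phases count towards the instance size. Finally, (10) is only a sufficient condition, and we have not determined exactly which collision links are IHR.

## Appendix A: Proofs of Lemmas 1 and 2

*1) Lemma 1.* Put $\chi_e(u)=-\tau_e(-u)=u+A_e(-u)$. This map is nondecreasing and satisfies $\chi_e(u)\ge u$. By (1), $\Delta$ is the minimum of $\chi_{e_1}\circ\cdots\circ\chi_{e_j}(0)$ over paths.

Run Dijkstra's algorithm backwards from $d$, starting with the label $D_d=0$ and all other labels infinite. At each step, settle the unsettled node $v$ with the least finite label, breaking ties by a fixed order. For each link $e=(u,v)$, read $W_e=A_e(-D_v)$, and lower $D_u$ to $D_v+W_e$ if that is smaller. When the algorithm stops, read $W_e=A_e(0)$ for all remaining links.

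A settled label never changes. Hence, for every link $e=(u,v)$ into a settled node, the final labels satisfy
$$D_u\le D_v+W_e=\chi_e(D_v).$$
Moreover, equality holds along some path from $s$ to $d$. Induction along a path, using the monotonicity of $\chi_e$, gives $D_s=\Delta$. The same induction with the constant lengths $W_e$ gives $D_s=T(W)$.

Each link is read exactly once. The next link to be read and its reading time are functions of values already read, and these concern other links. By independence and stationarity, the next value has conditional survival function $S_e$ given all earlier readings. Conditioning successively gives
$$\mathrm E\prod_e g_e(W_e)=\prod_e\mathrm E\,g_e(A_e(0))$$
for all bounded measurable $g_e$. ∎

*2) Lemma 2.* Fix a link and drop its index. By Perron–Frobenius theory there is a nonzero vector $\mathbf v$ with $0\le\mathbf v\le\mathbf 1$ and $\mathbf Q\mathbf v=-\kappa\mathbf v$. All phases are reachable, so $\boldsymbol\alpha e^{\mathbf Q}$ is strictly positive. Thus $\boldsymbol\alpha\mathbf v=e^{\kappa}\boldsymbol\alpha e^{\mathbf Q}\mathbf v>0$, and
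$$S(t)\ge(\boldsymbol\alpha\mathbf v)e^{-\kappa t}.$$
If every link of a minimum cut has $W_e>t$, then $T(W)>t$. This proves the lower bound.

The Schur-form estimate [17] for an $r\times r$ matrix of spectral abscissa $-\kappa$ gives
$$\|e^{\mathbf Qt}\|_2\le e^{-\kappa t}\sum_{j<r}\frac{(t\|\mathbf Q\|_F)^j}{j!}.$$
Hence $S(t)\le\sqrt r\,(1+rBt)^re^{-\kappa t}$. Since $\kappa\le B$,
$$\mathrm E\,e^{\kappa\min(W,t)}=1+\kappa\int_0^te^{\kappa u}S(u)\,du\le(1+rBt)^{r+1}.$$

Any $s$–$d$ flow $f$ of value $|f|$ decomposes into paths and cycles, so
$$|f|\,T(w)\le\sum_ef_ew_e.\tag{11}$$
The max-flow min-cut theorem gives a flow of value $c$ with $f_e\le\kappa_e$. If $T(W)>t$, every path still has length at least $t$ under the lengths $\min(W_e,t)$. By (11), $\sum_e\kappa_e\min(W_e,t)\ge ct$. Markov's inequality and independence now give the upper bound. ∎

## Appendix B: Proof of Theorem 1

If $k=0$ and $b=0$, then $x(0)\le m\Delta$, which has finite mean by (4). Assume from now on that $k>0$, and put
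$$Y=\int_0^{\Delta}\exp\Big(\int_{-t}^0(k+b(u))\,du\Big)dt.$$
Variation of constants in (2) gives $x(0)\le mY$.

For a reverse bound, condition on the links and suppose that $\Delta>1$. Divide $(-\Delta,-\Delta+1]$ into thirds. With a fixed positive probability, the content changes once in the first third, never in the second, and at least $L$ times in the last. On this event the update has lag $L$ and AoII at least $m_1/3$ at time $-\Delta+1$. Therefore
$$x(0)\ge\frac{m_1}{3}e^{-k-\max b}\exp\Big(\int_{-\Delta}^0(k+b)\Big)\ge\frac{m_1}{3}e^{-k-\max b}\,kY.$$
On $\{\Delta\le1\}$ the variable $Y$ is bounded. It follows that $\bar x<\infty$ if and only if
$$\mathrm E[Y]=\int_0^\infty e^{kt}\,\mathrm E\Big[e^{\int_{-t}^0b}\,\mathbb I\{\Delta\ge t\}\Big]dt<\infty.\tag{12}$$
This equivalence does not use the independence of the links from each other.

*Part (i).* With $b=0$, (4) shows that (12) holds exactly when $k<c$. In that case a maximum flow scaled by $k/c$ has value $k$ and satisfies $f_e<\kappa_e$. The bound (6) follows from $Y=(e^{k\Delta}-1)/k$, Lemma 1 and (11).

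*Part (ii).* A tilted link has the same transitions as the original, so it is again a link in the sense of Section II. By the eigenvector equation, tilting adds $\gamma_e-b_e(q)$ to the total transition rate in state $q$.

Let $\pi_e$ and $\tilde\pi_e$ be the two stationary laws of $q_e$. The likelihood ratio of the tilted link to the original link on $[-t,0]$ is
$$\frac{\tilde\pi_e(q_e(-t))}{\pi_e(q_e(-t))}\cdot\frac{\psi_e(q_e(0))}{\psi_e(q_e(-t))}\cdot\exp\Big(\int_{-t}^0b_e(q_e(u))\,du-\gamma_et\Big).$$
The first two factors lie between positive constants. The event $\{\Delta\ge t\}$ is determined by the transitions of the links in $(-t,0]$. So the integrand of (12) is within constant factors of
$$e^{(k+\sum_e\gamma_e)t}\;\widetilde{\Pr}[\Delta\ge t].$$
Applying Lemma 2 to the tilted network completes the proof. ∎

## Appendix C: Proof of Theorem 2

Computing the number $e(P)$ of linear extensions of a finite partial order $P$ is #P-complete [14]. As in [18], we encode the order in the minimum cuts of a network.

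Let $P$ have elements $1,\dots,h$. For each $i$, add a path $s\to i\to d$. For each pair $i\prec j$, add a path $s\to i\to j\to d$. Use new links for every path.

Each link has $S(w)=2e^{-w}-e^{-2w}$ and capacity one, so $c$ equals the number of paths added. The hazard rate
$$H'(w)=\frac{2-2e^{-w}}{2-e^{-w}}$$
lies in $[0,1]$ and tends to one. For $w<0$, set $S(w)=1$ and $H'(w)=0$.

Expose the distances $y_1,\dots,y_h$ from $s$ in a topological order, and put $y_s=0$, $y_d=t$. Each distance is a minimum over the incoming links, so
$$\Pr[\Delta>t]=\int_{\mathbb R_+^h}\prod_{j=1}^h\Big(\sum_{e=(i,j)}H'(y_j-y_i)\Big)\prod_{e=(i,j)}S(y_j-y_i)\,dy,$$
where the last product is over all links.

The differences $y_j-y_i$ sum to $ct$ over all links. Multiplying by $e^{ct}$ therefore replaces each $S(w)$ by $e^wS(w)$. This function equals $2-e^{-w}$ for $w\ge0$ and $e^w$ for $w<0$.

Substitute $y=tz$, divide by $t^h$, and let $t\to\infty$. For $t\ge1$, the links $j\to d$ bound the integrand by a constant times $\exp(-\sum_j(z_j-1)^+)$. The integrand converges almost everywhere to $2^n\prod_j\operatorname{indeg}(j)$ times the indicator of
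$$\{z\in(0,1)^h:\ z_i<z_j\text{ whenever }i\prec j\}.$$
This set has volume $e(P)/h!$. By dominated convergence,
$$\Pr[\Delta>t]\sim 2^n\,e(P)\prod_{j=1}^h\operatorname{indeg}(j)\cdot\frac{t^he^{-ct}}{h!}.\tag{13}$$

Let $\hat S(\nu)=\int_0^\infty e^{-\nu t}\Pr[\Delta>t]\,dt$. Split each link into two consecutive edges with exponential lengths of rates one and two. The set of nodes within distance $t$ of $s$ is then an increasing Markov chain, as in [19]. It reaches $d$ in at most $h+n+1$ jumps, and its exit rates are integers between $1$ and $3n$. Hence $\hat S$ is a proper rational function whose denominator divides
$$\prod_{j=1}^{3n}(\nu+j)^{h+n+1}.$$

In the linear scheme $\varphi'(t)=1-e^{-\nu t}$, so $\bar x=\hat S(0)-\hat S(\nu)$. The exact values of $\bar x$ at polynomially many integers $\nu=1,2,\dots$ determine $\hat S$ by interpolation. By (13), the coefficient of $(\nu+c)^{-h-1}$ in its partial fraction expansion is $2^ne(P)\prod_j\operatorname{indeg}(j)$. This recovers $e(P)$ in polynomial time. ∎

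## Appendix D: Proof of Theorem 3

We use the theorem of Dyer, Frieze and Kannan [15]. Suppose that a convex body is given by a weak membership oracle, an inner ball and an outer ball. Then its volume can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the dimension, $1/\varepsilon$ and the encoding length of the balls. A weak oracle may err only within a prescribed distance of the boundary.

We take $1/\varepsilon$ to be an integer and obtain relative error $O(\varepsilon)$. For a nonnegative vector $\xi$, let $|\xi|$ be the sum of its coordinates.

*1) Convexity.* Each $H_e$ is analytic, nondecreasing and unbounded, with $H_e(0)=0$. It is therefore a bijection of $[0,\infty)$. It is convex by assumption, so $H_e^{-1}$ is increasing and concave. The function $T$ is a minimum of linear forms with nonnegative coefficients, so it is nondecreasing and concave. Consequently,
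$$K_t=\Big\{\xi\in\mathbb R_+^n:\ T\big((H_e^{-1}(\xi_e))_e\big)\ge t\Big\}$$
is closed and convex.

If $\xi_e$ is a unit exponential variable, then $H_e^{-1}(\xi_e)$ has the law of $W_e$. Since $T(W)$ has no atoms,
$$p(t):=\Pr[\Delta>t]=\int_{K_t}e^{-|\xi|}\,d\xi.$$
The bound $H_e'\le B$ gives $K_t+Bu\mathbf 1\subseteq K_{t+u}$ for $u\ge0$. Thus, even without the IHR assumption,
$$p(t+u)\ge e^{-nBu}p(t),\qquad p(t)\ge e^{-nBt}.\tag{14}$$

*2) Reduction to one volume.* Put $R=\lceil2(nBt+n+1/\varepsilon)\rceil$ and $N=R^2/\varepsilon$. Define the convex body
$$K=\{(\xi,z)\in K_t\times\mathbb R_+^N:\ |\xi|/N+|z|\le1\}.$$
Integrating out $z$ gives
$$N!\operatorname{vol}(K)=\int_{K_t}(1-|\xi|/N)_+^N\,d\xi.$$
The integrand is at most $e^{-|\xi|}$. For $|\xi|\le R$ it is at least $e^{-|\xi|-\varepsilon}$, because $R\le N/2$ and $R^2/N=\varepsilon$. By Markov's inequality and (14), the exponential measure of $\{|\xi|>R\}$ is at most $2^ne^{-R/2}\le\varepsilon p(t)$. Hence
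$$(1-\varepsilon)e^{-\varepsilon}p(t)\le N!\operatorname{vol}(K)\le p(t).\tag{15}$$

The body $K$ contains the box $[Bt,Bt+1]^n\times[0,1/(2N)]^N$ and lies in $[0,N]^{n+N}$. This supplies the two balls.

For the oracle, note that membership in $K_t$ depends only on the numbers $\min(H_e^{-1}(\xi_e),t)$. On $[0,t]$ we have $S_e\ge e^{-Bt}$. So (3) lets us evaluate $H_e$ within $\eta$ in time polynomial in $|I|$, $t$ and $\log(1/\eta)$.

Since $H_e$ is $B$-Lipschitz, bisection finds a rational $w_e$ that equals $\min(H_e^{-1}(\xi'_e),t)$ for some $\xi'_e\ge0$ within $\eta$ of $\xi_e$. One shortest-path computation then decides exactly whether $\xi'\in K_t$. Together with the linear constraints, this is a weak membership oracle for $K$.

By (15), we can estimate $p(t)$ in time polynomial in $|I|$, $1/\varepsilon$, $t$ and the bit length of $t$. This proves the claim for the violation probability.

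*3) The average AoII.* The function $\varphi$ is nondecreasing, with $\varphi(0)=0$ and $\varphi(t)\le Bte^{kt}$. Also
$$\bar x=\int_0^\infty p(t)\,d\varphi(t).$$

Consider the event that the content changes once in $(0,t/2]$ and not at all in $(t/2,t]$. It gives $\varphi(t)\ge m_1\nu t^2e^{-\nu t}/4$. Taking $t=1/(nB)$ and using (14), we get
$$\bar x\ge\varphi(t)p(t)\ge\frac1{30\,n^2B^4}.\tag{16}$$

By (4) and $c-k\ge1/B$, for every integer $t_1$,
$$\int_{t_1}^\infty p\,d\varphi\le\sum_{j\ge t_1}p(j)\varphi(j+1)\le Be^{B}\sum_{j\ge t_1}(j+1)\,e^{-j/B}\prod_e(1+r_eBj)^{r_e+1}.$$
By (16), this is at most $\varepsilon\bar x$ for some $t_1$ polynomial in $|I|$ and $1/\varepsilon$.

Partition $[0,t_1]$ into steps of length $u=\varepsilon/(nB)$. By (14), the sum
$$\sum_{j=1}^{t_1/u}p(ju)\,\big[\varphi(ju)-\varphi((j-1)u)\big]$$
is within a factor $e^{\varepsilon}$ of $\int_0^{t_1}p\,d\varphi$.

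It remains to evaluate $\varphi$. Let $\pi_\ell(t)$ be the probability that an update of age $t$ has lag $\ell$. Then $\varphi=\sum_\ell v_\ell$, where $v_0=0$, $v_\ell(0)=0$ and
$$\dot v_\ell=\big(k_\ell-\nu\,\mathbb I\{\ell<L\}\big)v_\ell+\nu v_{\ell-1}+m_\ell\pi_\ell .$$
With the forward equations for $\pi_\ell$, this is a linear system of order $2L+1$ with coefficients $O(B)$. It can be solved on the grid to exponentially small error in polynomial time.

Finally, estimate each $p(ju)$ by step 2. Take medians of repeated runs so that all estimates succeed together with probability at least $3/4$. ∎

## Appendix E: Proof of Theorem 4

Let $H=-\ln S$ belong to $\mathcal F$, and extend it by zero to negative arguments. It is nondecreasing and $B_0$-Lipschitz for some integer $B_0$. It is analytic on $(0,\infty)$ and not convex there. So there are rationals $0<\delta<a$ such that $H''<0$ on $[a-\delta,a+\delta]$. Put
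$$t_*=a+\delta,\qquad J=2H(a)-H(a-\delta)-H(a+\delta)>0.$$
Implied constants below depend only on $\mathcal F$ and these choices.

We reduce from the unweighted maximum cut problem, which is NP-hard [16]. Let $\Gamma$ be a graph with $h$ vertices, $g$ edges and maximum cut size $X$. We may assume that $h$ is large. Set
$$N=h^4,\qquad\beta=hB_0,\qquad k=\nu=N\beta h,\qquad R=k^2.$$

*1) The network.* For each vertex $i$ of $\Gamma$, create nodes $i$ and $i'$. Join the nodes as follows.

- From $s$ to $i$, and from $i'$ to $d$, place one error-free link with $\lambda=\mu=N\beta$. Call their lengths $Y_i$ and $Z_i$.
- For each ordered pair $(i,j)$ of adjacent vertices, place $N$ parallel copies of $\mathcal F$ from $i$ to $j'$. Their minimum length $W_{ij}$ satisfies $\Pr[W_{ij}>w]=e^{-NH(w)}$.
- From $i$ to $i'$, place a chain of $R$ error-free links with $\lambda=\mu=2R/a$. Its length $D_i$ is gamma distributed with shape $2R$ and mean $a$.
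- From $s$ to $d$, place a similar chain whose length $D_0$ has mean $t_*$.

The last chain gives $c\ge2R/t_*\ge2k$. The network is acyclic and has $O(h^{13})$ links, and we can take $B=O(h^{12})$. Hence $|I|^{1/4}=o(N)$.

By Lemma 1, we may identify $\Delta$ with the shortest path length. We first study
$$\Delta^\circ=\min\Big\{\min_i(Y_i+a+Z_i),\ \min_{(i,j)}(Y_i+W_{ij}+Z_j)\Big\},$$
in which the direct chain is removed and the other chains are replaced by their means.

*2) The cheapest way to be late.* For $y,z\in\mathbb R_+^h$ with $y_i+z_i\ge\delta$ for all $i$, define
$$\Psi(y,z)=\beta\sum_i(y_i+z_i)+\sum_{(i,j)}H(t_*-y_i-z_j).$$
Let $\Phi$ be its minimum.

Lowering one coordinate by $u$ lowers the first sum by $\beta u$. It raises the second sum by at most $hB_0u=\beta u$. So we may take $z_i=\delta-y_i$ with $y\in[0,\delta]^h$. Then
$$\Psi=\beta h\delta+\sum_{(i,j)}H(a+y_j-y_i).$$
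This function is concave on the cube, so it is minimized at a corner. At a corner, an edge of $\Gamma$ contributes $2H(a)$ if its endpoints agree and $2H(a)-J$ if they differ. Therefore
$$\Phi=\beta h\delta+2gH(a)-JX=O(h^2).\tag{17}$$

*3) From the minimum to a probability.* Let $(y^*,z^*)$ be a minimizer. The inequalities $Y_i>y_i^*$, $Z_i>z_i^*$ and $W_{ij}>t_*-y_i^*-z_j^*$ together force $\Delta^\circ>t_*$. They are independent, and $\Pr[Y_i>y]=\Pr[Z_i>y]\ge e^{-N\beta y}$. Their joint probability is thus at least $e^{-N\Phi}$.

For the other direction, put $U=(t_*-\Delta^\circ)^+$ and
$$\Xi=N\beta\sum_i(Y_i+Z_i)+N\sum_{(i,j)}H(W_{ij}).$$
The variable $\Xi$ is a sum of $4h+2g$ independent unit exponentials.

The point $(Y+U\mathbf 1,Z)$ lies in the domain of $\Psi$, and $t_*-(Y_i+U)-Z_j\le W_{ij}$. Since $H$ is nondecreasing, $N\Phi\le\Xi+kU$. With $\theta=1-1/N$, it follows that
$$e^{-kU}\le e^{-\theta kU}\le e^{\theta(\Xi-N\Phi)}.$$
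Taking expectations and combining the two directions gives
$$e^{-N\Phi}\le\Pr[\Delta^\circ>t_*]\le\mathrm E\,e^{-kU}\le e^{-N\Phi+\Phi}N^{4h+2g}.\tag{18}$$

*4) Restoring the chains.* Let $\Theta=\sum_{i=0}^h|D_i-\mathrm ED_i|$. It is independent of $U$, and
$$|\Delta-(t_*-U)|\le\Theta.$$
Since $R=k^2$ and $k\ge t_*$, the gamma moment generating function gives
$$\ln\mathrm E\,e^{\pm k(D_i-\mathrm ED_i)}\le\frac{k^2t_*^2}{2R}=\frac{t_*^2}2.$$
Hence $\mathrm Ee^{k\Theta}\le e^{O(h)}$, and $\mathrm Ee^{-k\Theta}\ge e^{-O(h)}$ by Jensen's inequality. With (18),
$$\ln\mathrm E\,e^{k\Delta}=kt_*-N\Phi+O(h^2\ln h).\tag{19}$$

*5) The average AoII.* For the linear–exponential scheme with $\nu=k$, we claim that
$$e^{kt-6}\le1+k\varphi(t)\le e^{kt}.\tag{20}$$
The upper bound follows from $\dot x\le kx+1$. The lower bound is trivial for $t<3/k$.

For $t\ge3/k$, consider the first three intervals of length $1/k$. With probability $e^{-3}$ they contain one, zero and one content changes respectively. The AoII is then at least $1/k$ at time $3/k$, and it grows exponentially afterwards. This proves (20).

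Combining (17), (19) and (20) yields
$$\ln(1+k\bar x)=kt_*-N\beta h\delta-2NgH(a)+NJX+o(N).$$
An estimate of $\bar x$ within a factor $\exp(|I|^{1/4})=e^{o(N)}$ gives the left side within $o(N)$. The fixed constants $H(a)$ and $J$ can be computed from (3) to the precision needed. The estimate therefore determines the integer $X$.

*6) The violation probability.* Delete the direct chain and call the resulting AoI $\Delta'$. By the central limit theorem, $\Pr[D_i\ge a]\ge1/3$ for $1\le i\le h$ and large $R$. Also, $\Delta'>t_*$ implies $U\le\Theta$. Thus
$$3^{-h}\Pr[\Delta^\circ>t_*]\le\Pr[\Delta'>t_*]\le\mathrm E\,e^{k\Theta}\;\mathrm E\,e^{-kU}.$$
By (18), $\ln\Pr[\Delta'>t_*]=-N\Phi+o(N)$. An estimate within a factor $e^{o(N)}$ again determines $X$. ∎

## Appendix F: Proofs of Corollary 3 and Proposition 1

*1) Corollary 3.* Solve $-\mathbf Q\mathbf u=\mathbf 1$ for the matrix (9). The mean absorption times from the first two phases are
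$$u_1=\frac{\sigma\sigma_c}{\lambda\mu\mu_c},\qquad u_2=u_1+\frac{\sigma}{\mu_c(\sigma+\sigma_c)}.$$
The mean link age therefore satisfies
$$\mu_c\,\mathrm E[A]=\frac{\sigma\sigma_c}{\lambda\mu}+\frac{\lambda_c}{\sigma_c}\cdot\frac{\sigma}{\sigma+\sigma_c}.\tag{21}$$
Under (10), the first term is at most $\mu_c/\sigma_c$. The second is less than $\lambda_c/\sigma_c$. So $\mathrm E[A]<1/\mu_c$.

Nothing is delivered while the contender stays active. This gives $S(t)\ge(\lambda_c/\sigma_c)e^{-\mu_ct}$, and so $\kappa\le\mu_c$.

If the link were IHR, then $H(t)/t$ would increase to $\kappa$. We would have $S(t)\ge e^{-\mu_ct}$ for all $t$, and hence $\mathrm E[A]\ge1/\mu_c$. This is a contradiction. ∎

*2) Proposition 1.* Let $\Gamma$ be a graph with $h$ vertices, at least one edge, and vertex cover number $\omega$. Give each vertex an independent contender with $\mu_c=1$ and $\lambda_c=1/(16h^2)$. For each edge $\{i,j\}$, add a link from $s$ to $d$ that samples at rate one. It delivers instantly unless contender $i$ or $j$ is active, in which case the sample is lost.

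Let $z$ be the set of active contenders and $V(z)$ the number of edges that $z$ does not cover. Then $\Pr[\Delta>t]$ is the survival probability of the stationary contender chain killed at rate $V$.

The chain is irreducible and reversible. So this probability is within constant factors of $e^{-\zeta t}$, where $\zeta$ is the least eigenvalue of a symmetric matrix indexed by the sets $z$. Its diagonal entries are
$$|z|+V(z)+\lambda_c(h-|z|).$$
Its off-diagonal entries are $-\sqrt{\lambda_c}$ for sets that differ in one element, and zero otherwise.

We have $\min_z(|z|+V(z))=\omega$, because each uncovered edge can be covered by adding one vertex. The off-diagonal part has norm $h\sqrt{\lambda_c}=1/4$. Hence
$$\omega-\tfrac14\le\zeta\le\omega+\tfrac1{16}.$$

By (12), $\bar x<\infty$ exactly when $k<\zeta$. For $k=j+\frac12$, this holds exactly when $\Gamma$ has no vertex cover of size at most $j$, which is a coNP-complete property. ∎
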